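# How Far Out Must Multivariate Outliers Be? A Polynomial Time Rule and a Low Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $n$ cases in $p$ dimensions are normal with unknown mean and covariance matrix, apart from a proportion at most $\gamma<1/2$ of outliers. The outliers are chosen independently of the clean cases, have squared population Mahalanobis distances at least $p+g$, and inflate no variance by more than a constant factor. Let $n$ be at least a large multiple of $p$. Up to logarithmic factors, exhaustive search identifies the outliers exactly when $g$ exceeds $\sqrt p$, and a polynomial time affine invariant rule does so when $g$ exceeds $\sqrt p+p^2/n$. When $n/p$ is at least a power of $\log n$, we prove a matching lower bound for low degree polynomials in the hat matrix: for $g$ between $\sqrt p$ and $p^2/n$, there are outliers whose presence these polynomials cannot detect. This is evidence, though not proof, that practical invariant rules need about $p^{3/2}$ cases for the closest identifiable outliers, where exhaustive search needs about $p$.

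KEY WORDS: hat matrix, low degree polynomials, masking, reweighting.

## 1. INTRODUCTION

How much outlier resistance is lost by requiring that an estimator be practical to compute? Olive and Hawkins (2010) give fast estimators of location and dispersion and prove $\sqrt n$ consistency for clean data. They assess resistance by simulation, recording how often every outlier receives a larger robust distance than every clean case as the outliers are moved outward. Their tables have $n/p$ between 2.5 and 10. This paper studies how far the outliers must be moved, in terms of $n$ and $p$, with and without a limit on computation.

Let the cases $x_1,\dots,x_n$ be the rows of the $n\times p$ matrix $X$, and write
$$D_i^2(T,C)=(x_i-T)^TC^{-1}(x_i-T).$$
Fix $0<\gamma<1/2$. The letters $K$ and $c$ denote large and small positive constants that depend only on $\gamma$ and may change from line to line. Subscripted constants $K_0,K_1,\dots$ also depend only on $\gamma$.

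**Assumption (A):** There is an unknown set $G$ of $m\ge(1-\gamma)n$ clean cases that are iid $N_p(\mu,\Sigma)$, with $\Sigma$ nonsingular. The remaining cases, if any, are nonrandom outliers with $D_i^2(\mu,\Sigma)\ge p+g$.

Random outliers that are independent of the clean cases are covered by conditioning. We call $g$ the *gap*. A rule is given $\gamma$ and $g$, and it succeeds if it returns $G$. We also use one of the following conditions, where $1\le\kappa\le n$.

**Assumption (B1):** $\frac1n\sum_{i\notin G}(x_i-\mu)(x_i-\mu)^T\preceq\kappa\Sigma$.

**Assumption (B2):** $\kappa^{-1}I\preceq\Sigma\preceq I$.

These correspond to the two starts used by Olive and Hawkins. Under (B1), $\Sigma$ is arbitrary and the classical estimator is a usable start, as in the DGK estimator. Under (B2), the outliers may be arbitrarily remote or tightly clustered, and Euclidean distance is a usable start, as in the median ball estimator.

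Defining outliers by the region in which they lie follows Davies and Gather (1993). Becker and Gather (2001) compare multivariate rules by their largest nonidentifiable outlier. For fixed $p$, Cuesta-Albertos, Matrán and Mayo-Iscar (2008) obtain $\sqrt n$ consistency when the contamination avoids the minimum volume ellipsoid.

When $p$ grows and the contamination is unrestricted, a bias of order $\gamma$ is unavoidable (Chen, Gao and Ren 2018). Polynomial time covariance estimators use about $p^2$ cases for small $\gamma$ (Diakonikolas et al. 2019), and the method of Ivkov and Kothari (2022) for general $\gamma$ uses a larger power of $p$. Diakonikolas, Kane and Stewart (2017) give statistical query evidence that nearly $p^2$ cases are needed, even in operator norm. Davis, Díaz and Wang (2021) find evidence of a similar gap between $p$ and $p^2$ for clustering two normal populations with a common unknown covariance matrix. Without a condition such as (B1) or (B2), our problem includes a form of robust subspace recovery, for which see Hardt and Moitra (2013). To our knowledge, neither the algorithmic bound nor the lower bound at $g\approx p^2/n$ was known.

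Section 2 treats exhaustive search. Section 3 gives the polynomial time rule. Section 4 shows that low degree polynomials in the hat matrix cannot avoid the term $p^2/n$. Proofs are in the appendix.

## 2. THEORY FOR EXHAUSTIVE SEARCH

The following rule deletes subsets of cases, in the spirit of Wilks (1963). Let $(\bar x_J,S_J)$ be the sample mean and covariance matrix of the cases in $J$. Call a set $U$ of at least $(1-\gamma)n$ cases *regular* if every $R\subset U$ with $1\le|R|\le\gamma n$ satisfies
$$\frac{j-p-2}{j-1}\cdot\frac1{|R|}\sum_{i\in R}D_i^2(\bar x_J,S_J)\le p+\frac g2,\qquad J=U\setminus R,\quad j=|J|,\tag{1}$$
with $S_J$ nonsingular.

**Theorem 1.** i) There is a $K_0$ such that if (A) and (B1) hold, $n\ge K_0p$ and $g\ge K_0\kappa(\sqrt{p\log n}+\log n)$, then with probability at least $1-1/n$ the set $G$ is the unique largest regular set.

ii) If $nP(\chi^2_p\ge p+g)\to\infty$, then no rule succeeds with probability tending to one uniformly under (A), even if $\mu$ and $\Sigma$ are known.

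Part ii) applies whenever $g=O(\sqrt p)$. For bounded $\kappa$, the statistical threshold is therefore $\sqrt p$, up to logarithmic factors.

## 3. A POLYNOMIAL TIME RULE

Reweighting keeps the cases whose current distances fall below a cutoff. It can stall because the retained outliers distort the metric in their own favor. We follow each reweighting step by a filter that limits this distortion.

The filter is not new. Filtering on fourth moments is due to Diakonikolas et al. (2019), centering at a median appears in Diakonikolas et al. (2017), and soft downweighting is used by Steinhardt, Charikar and Valiant (2018).

The *filter with level $\lambda_0$* takes points $a_1,\dots,a_n$ in a Euclidean space and weights $w_i\in[0,1]$. Let $\bar a$ be the weighted mean, and let $\lambda$ and $u$ be the largest eigenvalue and a corresponding unit eigenvector of $\sum w_i(a_i-\bar a)(a_i-\bar a)^T$. Stop if $\lambda\le\lambda_0$. Otherwise put
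$$\rho_i=\big(\langle a_i,u\rangle-\mathrm{MED}_{1\le j\le n}\langle a_j,u\rangle\big)^2,$$
multiply each $w_i$ by $1-\rho_i/\max\{\rho_j:w_j>0\}$, and repeat. Each pass sets a weight to zero, so there are at most $n$ passes.

Part ii) of the next theorem shows that removing conspicuous outliers costs very little clean weight, however many of them there are.

**Theorem 2.** There is a $K_1$ with the following property. Suppose $|G|\ge(1-\gamma)n$ and $\sum_G\langle a_i-\nu,u\rangle^2\le\Lambda$ for some $\nu$ and all unit $u$. Run the filter with level $K_1\Lambda$ from weights with $\sum_G(1-w_i)\le n/8$.

i) The final weights satisfy $\sum_Gw_i\ge n/4$ and $\sum_{i=1}^nw_i\langle a_i-\nu,u\rangle^2\le K\Lambda$ for all unit $u$.

ii) Suppose $0<b\le n$ and there is a unit $u$ with $\langle a_i-\nu,u\rangle^2\ge\Lambda/b$ for every $i\notin G$ of positive initial weight. Then the weight removed from $G$ plus the final weight outside $G$ is at most $Kb\log(en/b)$.

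We now define the *filtered reweighting* (FR) rule. Let $(T_w,C_w)$ be the weighted mean and covariance matrix, with divisor $\sum w_i$. The constants $K_2$ and then $K_3$ are taken sufficiently large.

1. Under (B1), let $(T_0,C_0)$ be the classical estimator with divisor $n$. Under (B2), let $C_0=I$ and let $T_0$ be the weighted mean after filtering the $x_i$ from unit weights with level $K_2n$.
2. Let $v_i$ be the vector with first entry 1 followed by $C_0^{-1/2}(x_i-T_0)$, and let $a_i=v_iv_i^T$, with the trace inner product. Filter the $a_i$ from unit weights with level $K_3(n+p^2\log n)$.
3. Repeat the following $\lceil10\log_2n\rceil+1$ times. Among all $n$ cases, give weight 1 to those with
$$D_i^2(T_w,C_w)\le\mathrm{MED}_j\,D_j^2(T_w,C_w)+g/2\tag{2}$$
and weight 0 to the rest. Then filter the $a_i$ from these weights with the same level.

Each filter pass can be carried out on the $n\times n$ matrix with entries $(v_i^Tv_j)^2$. Counting an eigendecomposition as $O(n^3)$ operations, FR takes $O(n^4\log n)$ operations. With the classical start it is affine invariant.

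**Theorem 3.** There is a $K_0$ with the following property. Suppose (A) and either (B1) or (B2) hold, $n\ge K_0p$, and
$$g\ge K_0\Big[\sqrt{p\log n}+\kappa^2\Big(1+\frac{p^2}n\Big)\log^{3/2}n\Big].\tag{3}$$
Then with probability at least $1-1/n$, the final FR weights are 1 on $G$ and 0 elsewhere.

On this event $(T_w,C_w)$ is the maximum likelihood estimator computed from the clean cases. It therefore estimates $\Sigma$ itself, which is the aim of the RMVN estimator of Olive and Hawkins. Its standardized error is $O_P(\sqrt{p/n})$ in operator norm, and normal theory tests and confidence regions keep their levels to within $1/n$.

## 4. A LOW DEGREE BARRIER

Every affine invariant rule is a function of the hat matrix $H=X(X^TX)^{-1}X^T$. A rule that succeeds under (A) must in particular distinguish contaminated data from clean data. Let $E_0$ and $\mathrm{sd}_0$ refer to $n$ iid $N_p(0,I)$ cases, and let $E_1$ refer to an alternative.

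The low degree method (Hopkins 2018; Kunisky, Wein and Bandeira 2019) asks whether some polynomial $f$ has $|E_1f-E_0f|$ large compared with $\mathrm{sd}_0f$. Polynomials of logarithmic degree typically capture spectral methods, and failure at larger degree is a standard form of evidence that no polynomial time test exists. It is not a proof, and general forms of this inference have counterexamples (Buhai, Hsieh, Jain and Kothari 2025).

Put $n_2=\lfloor\gamma n\rfloor$, $n_1=n-n_2$, $\tau=n_2/n$ and $\sigma=\sqrt{p/n}$. Let $O$ be a uniformly random set of $n_2$ cases, let $X_O$ hold those rows, and let $y_1,\dots,y_p$ be the eigenvalues of $(X^TX)^{-1}X_O^TX_O$. Define
$$s_j=\sum_{i=1}^p\Big(\frac{y_i-\tau}\sigma\Big)^j,\qquad\xi_j=s_j-E_0s_j.$$
Call an alternative *block invariant* if the law of the $y_i$ does not depend on $O$ and if, given $O$, the law of $X$ is unchanged by orthogonal transformations acting separately on the rows in $O$ and the rows outside $O$.

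An observer who knew $O$ could detect a bounded shift in $\xi_j$. The next theorem shows that a low degree polynomial, which does not know $O$, needs a shift of about $n^{j/4}$.

**Theorem 4.** There is a $K_0$ with the following property. Let $r\ge2$ be an integer with $p\ge K_0r^3$ and $K_0r^2p\le n\le p^2$. Suppose a block invariant alternative has $(E_1|\xi_j|^r)^{1/r}\le\beta^j$ for $j\le r$, where $\beta\ge r^2$ and $\eta=K_0r^{5/4}\beta n^{-1/4}\le1/2$. Then every polynomial $f$ of degree at most $r$ in the entries of $H$ satisfies $|E_1f-E_0f|\le2\eta\,\mathrm{sd}_0f$.

To exploit this, we give the outliers a larger variance in about $g$ directions and a smaller variance in as many others. By itself this would raise $\sum(y_i-\tau)^2$ by about $g$. However, sampling error already contributes about $p^2/n$ to that sum. If $g$ is smaller than $p^2/n$, the outliers can cancel the increase by being slightly more evenly spread than a random sample. We match three moments of the $y_i$ in this way, and the higher moments still make the outliers outlying.

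This is a form of quiet planting; compare Bandeira, Kunisky and Wein (2020). Canonne et al. (2023) study jointly designed outliers that are independent of the clean cases in the problem of testing a mean.

**Theorem 5.** There is a $K_0$ with the following property. Let $r\ge2$ be an integer, and suppose
$$n\ge K_0r^2p,\qquad\sqrt{p\log n}\le g\le\frac{p^2}{K_0r^5n}.\tag{4}$$
Then there is an alternative with $n_1$ iid $N_p(0,I)$ cases and $n_2$ random outliers, independent of them, such that

i) with probability at least $1-1/n$ the outliers satisfy (A) and (B1) with $\kappa=4$;

ii) every polynomial $f$ of degree at most $r$ in the entries of $H$ satisfies
$$|E_1f-E_0f|\le\Big(\frac{K_0r^5gn}{p^2}\Big)^{1/4}\mathrm{sd}_0f.$$

For example, take $\kappa=4$, $g=\sqrt p\log^2n$ and $n$ large. Exhaustive search succeeds for $n\ge Kp$, and FR succeeds for $n\ge Kp^{3/2}$. For $Kp\log^4n\le n\le p^{3/2}/\log^{13}n$, polynomials of degree $\log^2n$ cannot even detect the outliers.

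The barrier also bears on estimation. In the constructed alternative, $X^TX/n$ differs from $\Sigma$ by a constant in operator norm, while for clean data it differs by $O_P(\sigma)$. An affine equivariant estimator $C$ with small operator norm error would thus give a test based on the eigenvalues of $(X^TX)^{-1}C$, and these are functions of $H$.

## 5. CONCLUDING REMARKS

Under (A) and (B1) with bounded $\kappa$, requiring polynomial time costs at most logarithmic factors in the gap once $n$ reaches $p^{3/2}$. For smaller $n$ it costs at most the term $p^2/n$, and Theorem 5 indicates that affine invariant rules must pay this cost.

Several questions remain. Theorem 5 does not treat noninvariant rules under (B2). Its outliers depend on one another, so iid outliers may have a lower threshold. Theorems 1 and 3 use normality and do not cover outliers chosen after seeing the clean cases. The constants have not been optimized, and no claim is made about the performance of FR in small samples.

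## APPENDIX

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Gaussian concentration, the Hanson–Wright inequality, singular value bounds and the VC inequality are used as in Vershynin (2018), and Wishart distribution theory as in Muirhead (1982).

Let $z_i=\Sigma^{-1/2}(x_i-\mu)$ and $\tilde z_i=(1,z_i^T)^T$. For $n\ge Kp$, the following hold with probability at least $1-n^{-2}$.

(a) $\sum_G\tilde z_i\tilde z_i^T\preceq KnI$, and $\big|\|z_i\|^2-p\big|\le K(\sqrt{p\log n}+\log n)$ on $G$.

(b) $\sum_Gw_i\tilde z_i\tilde z_i^T\succeq cnI$ for all weights in $[0,1]$ with $\sum_Gw_i\ge c_0n$, where $c_0=\min(1/4,1-2\gamma)$.

(c) $\sum_G\langle\tilde z_i\tilde z_i^T-I,A\rangle^2\le K(n+p^2\log n)\|A\|_F^2$ for all symmetric $A$.

Statement (a) is standard. For (b), $P(|u^T\tilde z|\le\epsilon)\le K\epsilon$ for all unit $u$, and slabs have VC dimension $O(p)$. For a small constant $\epsilon$, every such slab therefore holds at most $c_0n/2$ clean cases. For (c), the vectors $\tilde z_i\tilde z_i^T-I$ have second moment operator at most $2I$, and all have squared norm at most $K(p+\log n)^2$ with probability at least $1-n^{-3}$. Truncate at that level and apply the matrix Chernoff inequality (Tropp 2012). It bounds the largest eigenvalue of the sum of their outer products by $K[n+(p+\log n)^2\log n]$.

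**Proof of Theorem 1.** i) Consider disjoint sets $R$ and $J\subset G$, where $1\le s=|R|\le\gamma n$ and $|G\setminus J|\le s$. There are at most $n^{3s}$ such pairs for each $s$, and $j=|J|\ge(1-2\gamma)n$. Work with the $z_i$, and put
$$A=\sum_R(z_i-\bar z_J)(z_i-\bar z_J)^T,\qquad q=\mathrm{tr}A/s.$$
The matrix $A$ is independent of $S_J$. By (a) and (B1), $\|\bar z_J\|\le K$, $\|\sum_Rz_i\|^2\le K\kappa ns$ and $\|A\|\le K\kappa n$. Hence $\|A\|_F^2\le K\kappa nsq$.

Let $h(t)=1/\max(t,c)$. By (b), $h(S_J)=S_J^{-1}$ for all these $J$ if $c$ is small. By rotation invariance $Eh(S_J)$ is a multiple of $I$, and the multiple is $(j-1)/(j-p-2)+O(e^{-cn})$.

Write $(j-1)S_J=Z^TZ$ with $Z$ standard normal. The map $Z\mapsto(Z^TZ)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm, and Lipschitz functions of symmetric matrices are Lipschitz in that norm. So $\mathrm{tr}[Ah(S_J)]$ is a $K\|A\|_F/\sqrt n$-Lipschitz function of $Z$. Apply Gaussian concentration to it given $A$, and to $\bar z_J^T\sum_Rz_i$ given the cases in $R$, each with failure probability $n^{-6s}$. After a union bound, for all the pairs,
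$$\text{left side of (1)}=q+O(\sqrt{\kappa q\log n}),\qquad q=\frac1s\sum_R\|z_i\|^2+O(\sqrt{\kappa\log n}).$$

If $R\subset G$, then $q\le p+g/10$ and (1) holds. Thus $G$ is regular. If $U\ne G$ and $|U|\ge m$, take $R=U\setminus G$ and $J=U\cap G$. Then $R$ is nonempty, $|G\setminus J|\le|R|$ and $q-p\ge0.9g$. The first error term is at most $(q-p)/4$, so (1) fails.

ii) In a clean sample, replace a randomly chosen case by a normal draw conditioned on $D^2\ge p+g$. The likelihood ratio against the clean sample is $N/EN$, where $N$ counts the cases in that region. It tends to 1 in $L^2$, so the two samples cannot be distinguished. ∎

**Proof of Theorem 2.** Consider one pass. At least $(1/2-\gamma)n$ clean projections lie on each closed side of the median, so
$$(1/2-\gamma)n(\mathrm{MED}-\langle\nu,u\rangle)^2\le\Lambda.$$
Hence $\sum_G\rho_i\le K'\Lambda$ with $K'=2+2/(1/2-\gamma)$, while $\sum w_i\rho_i\ge\lambda$. Take $K_1=16K'$. The weight removed from $G$ in the pass is then at most $2K'\Lambda/\lambda\le1/8$ times the weight removed outside $G$. So $G$ always retains weight at least $n/4$.

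It follows that, at every stage and for every unit $u$, $(n/4)\langle\bar a-\nu,u\rangle^2\le2\lambda+2\Lambda$. Therefore
$$\sum w_i\langle a_i-\nu,u\rangle^2\le9\lambda+8\Lambda.\tag{5}$$
This proves i).

For ii), let $o$ be the current weight outside $G$. By (5), $o\Lambda/b\le9\lambda+8\Lambda$. At termination this gives $o\le Kb$. During a pass it shows that the ratio of the two removed weights is at most $\min(1,Kb/o)$. This function decreases in $o$, so the total removed from $G$ is at most $\int_0^n\min(1,Kb/o)\,do\le Kb\log(en/b)$. ∎

**Proof of Theorem 3.** We have $v_i=\Gamma\tilde z_i$ for a random matrix $\Gamma$, and
$$\|\Gamma\|\le K,\qquad\|\Gamma^{-1}\|^2\le K\kappa.\tag{6}$$
Under (B1) this holds because $\sum v_iv_i^T=nI$ and $cnI\preceq\sum\tilde z_i\tilde z_i^T\preceq K\kappa nI$. Under (B2) it holds because (a) and Theorem 2 i) give $\|T_0-\mu\|\le K$.

Let $M_w=\sum w_ia_i/\sum w_i$, and let $M_*$ be its value at $w=1_G$. Put
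$$d_i=\langle a_i,M_w^{-1}\rangle=1+D_i^2(T_w,C_w),\qquad d_i^*=\langle a_i,M_*^{-1}\rangle.$$
For a clean case, $d_i^*-1$ is $m-1$ times a beta variable with parameters $p/2$ and $(m-p-1)/2$. For an outlier, it has the law of $m\|z_i-\bar z_G\|^2/\chi^2_{m-p}$, with independent numerator and denominator. By (3) and normal and chi-square tail bounds, with probability at least $1-n^{-2}$,
$$|d_i^*-p-1|\le0.1g\ \text{ on }G,\qquad d_i^*\ge p+1+0.9g\ \text{ off }G.\tag{7}$$
The rest of the proof is deterministic.

By (c) and (6), Theorem 2 applies to the $a_i$ with $\nu=M_*$ and $\Lambda=K_3(n+p^2\log n)/K_1$. Let $w$ satisfy the conclusion of Theorem 2 i), and let $N=\sum|w_i-1_G(i)|$. Since $\sum_G(a_i-M_*)=0$,
$$M_w-M_*=\frac{\sum(w_i-1_G(i))(a_i-M_*)}{\sum w_i}.$$
The Cauchy–Schwarz inequality gives $\|M_w-M_*\|_F\le K\sqrt{N\Lambda}/n$. By (b) and (6), both matrices are at least $(c/\kappa)I$. So $\Delta=M_w^{-1}-M_*^{-1}$ satisfies
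$$\|\Delta\|_F\le K\kappa^2\sqrt{N\Lambda}/n.\tag{8}$$

We show by induction that $N\le n2^{-t}$ after $t\le\lceil10\log_2n\rceil$ repetitions of step 3. This is clear for $t=0$. Suppose it holds for $t$, and let $b=\epsilon n2^{-t}/\log n$ for a small constant $\epsilon$. By (3) and (8), $100\Lambda\|\Delta\|_F^2/g^2\le b$ if $K_0$ is large. Write
$$d_i=d_i^*+\langle M_*,\Delta\rangle+e_i,\qquad e_i=\langle a_i-M_*,\Delta\rangle.$$
Since $\sum_Ge_i^2\le\Lambda\|\Delta\|_F^2$, at most $b$ clean cases have $|e_i|>0.1g$. The other clean cases form a majority of the sample, and their $d_i$ are within $0.2g$ of $q=p+1+\langle M_*,\Delta\rangle$. The cutoff that (2) imposes on $d_i$ therefore lies between $q+0.3g$ and $q+0.7g$.

Thus (2) drops at most $b$ clean cases. Every outlier that it keeps has $|e_i|\ge0.2g$, and so has $\langle a_i-M_*,\Delta/\|\Delta\|_F\rangle^2\ge\Lambda/b$. By Theorem 2 ii), the new value of $N$ is at most $b+Kb\log(en/b)$. This is at most $n2^{-t-1}$ for small $\epsilon$, which completes the induction.

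Before the last repetition, $N\le n^{-9}$. Since $\kappa\le n$ and $\Lambda\le Kn^2\log n$, we have $\|M_*^{-1/2}M_wM_*^{-1/2}-I\|\le Kn^{-3}$. So $d_i/d_i^*=1+O(n^{-3})$ for every case. By (7), the cutoff (2) now selects exactly $G$, and the filter stops without changing any weight. ∎

**Proof of Theorem 4.** Steps 2 and 3 use the method of Weingarten calculus (Collins and Śniady 2006), which Kunisky, Moore and Wein (2024) applied to low degree bounds. Step 4 uses the differential operator of the Jacobi polynomials of James and Constantine (1974). The estimates we need are proved here.

*Step 1: null moments.* Let $n_1W_1$ and $n_2W_2$ be independent standard Wishart matrices with $n_1$ and $n_2$ degrees of freedom. For $B\succ0$ put $M=(1-\tau)W_1+\tau B$ and $Y(B)=\tau M^{-1}B$. Under $E_0$ the $y_i$ are the eigenvalues of $Y(W_2)$. We have
$$\begin{aligned}Y-\tau I&=\tau(1-\tau)M^{-1}(B-W_1),\\ dY&=\tau M^{-1}(dB)(I-Y)-(1-\tau)M^{-1}(dW_1)Y.\end{aligned}\tag{9}$$

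The event $\mathcal G=\{\|W_1-I\|\le K\sigma,\ \|W_2-I\|\le K\sigma\}$ has probability at least $1-e^{-p}$. On it the $W_i$ are $K/\sqrt n$-Lipschitz functions of the underlying normal matrices. Suppose $|\varphi(W_1,W_2)|\le p^{r+1}$ and $\varphi$ is $L$-Lipschitz on $\mathcal G$ in Frobenius norm. Gaussian concentration, applied to a bounded Lipschitz extension, gives
$$\|\varphi-E\varphi\|_{L^q}\le KL\sqrt{q/n}+1,\qquad2\le q\le r.\tag{10}$$
By (9), $s_j$ is at most $K^jp$ in absolute value and is $K^j\sqrt n$-Lipschitz on $\mathcal G$. Writing $m_j=E_0s_j$, we get
$$|m_j|\le K^jp,\qquad(E_0|\xi_j|^q)^{1/q}\le K^j\sqrt q\qquad(j\le r,\ 2\le q\le r).\tag{11}$$

*Step 2: orthogonal decomposition.* For a pairing $\pi$ of $2e$ indices, let $\delta_\pi$ be the tensor with a copy of $I_n$ on each pair. These tensors span the orthogonally invariant tensors. The union of two pairings is a set of loops. Let $|\pi,\pi'|$ be $e$ minus the number of loops. This is the least number of switches of two pairs taking $\pi$ to $\pi'$, so it is a metric, and at most $e^{2l}$ pairings are at distance $l$ from a given one. Also $\langle\delta_\pi,\delta_{\pi'}\rangle=n^{e-|\pi,\pi'|}$.

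Call a tensor *traceless* if all its contractions vanish. Every tensor is a traceless one plus tensors that carry $I_n$ on some pair. Since $H^2=H$ and $\mathrm{tr}H=p$, the latter give polynomials of lower degree. Hence
$$f=\sum_{d=0}^rf_d,\qquad f_d=\langle T_d,H^{\otimes d}\rangle,$$
with $T_d$ traceless. We may take $T_d$ invariant under the $2^dd!$ index permutations that preserve the natural pairing of $H^{\otimes d}$. The $f_d$ are orthogonal under $E_0$. Indeed, $E_0H^{\otimes(d+d')}$ is a combination of the $\delta_\pi$, and for $d'<d$ each $\pi$ contracts $T_d$ with itself.

Fix $d\ge1$ and write $T=T_d$. Let $\pi_0$ be the natural pairing of $H^{\otimes2d}$, and write
$$E_0H^{\otimes2d}=(p/n)^{2d}\sum_\pi p^{-|\pi,\pi_0|}\omega_\pi\delta_\pi.$$
Take the inner product with $\delta_{\pi'}$ and use $\langle\delta_{\pi'},H^{\otimes2d}\rangle=p^{2d-|\pi',\pi_0|}$. This gives
$$\omega_{\pi'}+\sum_{\pi\ne\pi'}n^{-|\pi,\pi'|}\,p^{|\pi',\pi_0|-|\pi,\pi_0|}\,\omega_\pi=1.$$
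By the triangle inequality, the coefficients in the sum total at most $\sum_{l\ge1}(4d^2p/n)^l\le1/10$. So $|\omega_\pi-1|\le1/9$ for all $\pi$.

In $E_0f_d^2=\langle T\otimes T,E_0H^{\otimes2d}\rangle$, only pairings that match one copy of $T$ with the other contribute. These have $|\pi,\pi_0|=d+l$ with $l\ge0$. There are $2^dd!$ of them with $l=0$, each having $\langle T\otimes T,\delta_\pi\rangle=\|T\|_F^2$. For $l\ge1$ there are at most $2^dd!\,d^{2l}$, each having inner product at most $\|T\|_F^2$ in absolute value. Since $d^2/p$ is small,
$$\|T\|_F\le(n/\sqrt p)^d(E_0f_d^2)^{1/2}\le(n/\sqrt p)^d\,\mathrm{sd}_0f.\tag{12}$$

*Step 3: averaging over $O$.* Let $Q$ be diagonal with entries $(1_O(i)-\tau)/\sqrt{\tau(1-\tau)}$. Then $\mathrm{tr}\,Q=0$, $\mathrm{tr}\,Q^2=n$ and $\|Q\|\le K$. Let $\bar T$ be the projection of $T$ on the tensors invariant under the two-block orthogonal group. By block invariance,
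$$E_1[f_d\mid O]=E_1[\langle\bar T,H^{\otimes d}\rangle\mid O].$$

The invariant tensors are spanned by *colored pairings*, in which each pair carries $I_n$ or $Q$. Their Gram matrix does not depend on $O$. Its diagonal entries are $n^d$, and an entry vanishes if a common pair has different colors. Two pairings at distance $l\ge1$ each have at most $2l$ pairs not in common, and the entry is at most $K^ln^{d-l}$ in absolute value. The off-diagonal row sums are thus at most $n^d\sum_{l\ge1}(Kd^2/n)^l\le n^d/2$. So the inverse Gram matrix has $\ell_1$ operator norm at most $2n^{-d}$.

The tensor $T$ is orthogonal to every colored pairing that contains $I_n$. At most $d^d$ others remain. For each of them, the inner product with $T$, averaged over $O$, is at most $\|T\|_F\|EQ^{\otimes d}\|_F$ in absolute value. If $Q'$ is an independent copy of $Q$, Hoeffding's inequality for sampling without replacement gives
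$$\|EQ^{\otimes d}\|_F^2=E(\mathrm{tr}\,QQ')^d\le(Kdn)^{d/2}.$$

The inner product of a colored pairing with $H^{\otimes d}$ is a product of factors $p$ and
$$\mathrm{tr}(HQ)^j=\big(\sigma/\sqrt{\tau(1-\tau)}\big)^js_j,$$
where the exponents $j$ add up to the number of pairs colored $Q$. Give $s_j$ and $\xi_j$ degree $j$. Averaging the coefficients of $\bar T$ over $O$, we find that $E_1f_d=E_1F$ for a polynomial $F$ in the $\xi_j$ of degree at most $d$. Let $\|\cdot\|_1$ be the sum of absolute coefficients, which is well defined because $d\le p$. By the bounds above and (12), the part $F^{\rm top}$ of degree $d$ satisfies
$$\|F^{\rm top}\|_1\le(Kr^{5/4}n^{-1/4})^d\,\mathrm{sd}_0f.\tag{13}$$

For each $O$, a polynomial in the $\xi_j$ of degree below $d$ is a block invariant polynomial in $H$ of degree below $d$. It is therefore orthogonal to $f_d$ and to $\langle\bar T,H^{\otimes d}\rangle$. Hence $F$ lies in the space $\mathcal J_d$ of polynomials in the $\xi_j$ of degree at most $d$ that are $E_0$-orthogonal to all those of lower degree.

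*Step 4: the lower order coefficients.* The null density of the $y_i$ is proportional to
$$\Omega=\prod_iy_i^{(n_2-p-1)/2}(1-y_i)^{(n_1-p-1)/2}\prod_{i<j}|y_i-y_j|.$$
By integration by parts, the operator
$$\mathcal LF=\frac2{n\Omega}\sum_i\partial_i\big(\Omega\,y_i(1-y_i)\,\partial_iF\big)$$
is symmetric under $E_0$ on symmetric polynomials. Put $b_0=\tau(1-\tau)$, $b_1=\sigma(1-2\tau)$, $b_2=-p/n$, $s_0=p$ and $s_{-1}=0$. Direct differentiation gives
$$\mathcal Ls_j=-js_j+\frac jp\sum_{e=0}^2b_e\Big[(j-1-pe)s_{j+e-2}+\sum_{\substack{a,a'\ge0\\a+a'=j+e-2}}s_as_{a'}\Big],$$
$$\mathcal L(s_js_l)-s_j\mathcal Ls_l-s_l\mathcal Ls_j=\frac{4jl}p\sum_{e=0}^2b_es_{j+l+e-2}.$$
Thus $\mathcal L$ does not raise degree. Being symmetric, it maps $\mathcal J_d$ to itself.

Substitute $s_a=m_a+\xi_a$. For $e=2$, the term $-2ps_j$ cancels $2s_0s_j$. Apart from $-j\xi_j$, the terms that preserve degree then have total absolute coefficient at most $2j^2/n$ in the first formula and $4jl/n$ in the second.

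The constant term of $\mathcal L\xi_j$ is minus the mean of its quadratic terms, because $E_0\mathcal L\xi_j=0$. By (11) it is at most $K^j$ in absolute value. Every other term that lowers degree by $i\ge1$ contains at most one factor $m_a/p$, with $a\le i$. By (11), these terms total at most $K^ij^2$ in the first formula and $K^ijl$ in the second. Consequently, on polynomials of degree at most $r$,
$$\mathcal L=-\deg+\,\mathcal E+\sum_{i\ge1}\mathcal R_i.$$
Here $\deg$ multiplies a monomial by its degree, $\mathcal E$ preserves degree, and $\mathcal R_i$ lowers it by $i$. Their $\ell_1$ operator norms satisfy $\|\mathcal E\|\le Kr^2/n\le1/4$ and $\|\mathcal R_i\|\le(Kr^2)^i$.

An element of $\mathcal J_d$ is determined by its top part. Let $\mathcal B_l$ be the linear map from the top part to the part of degree $d-l$. Comparing parts of degree $d-l$ in $\mathcal L\mathcal J_d\subset\mathcal J_d$ gives
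$$l\mathcal B_l=\mathcal B_l\mathcal E-\mathcal E\mathcal B_l-\sum_{i=1}^l\mathcal R_i\mathcal B_{l-i}.$$
Hence $\|\mathcal B_l\|\le2\sum_i\|\mathcal R_i\|\,\|\mathcal B_{l-i}\|$, and by induction $\|\mathcal B_l\|\le(3Kr^2)^l$.

By Hölder's inequality, a monomial of degree $a$ has $E_1$ expectation at most $\beta^a$ in absolute value. Using (13) and $\beta\ge r^2$,
$$|E_1f_d|\le\|F^{\rm top}\|_1(\beta+Kr^2)^d\le\eta^d\,\mathrm{sd}_0f.$$
Sum over $d\ge1$. ∎

**Proof of Theorem 5.** Let $\ell=p^2/n=p\sigma^2$ and $k=\lceil K_4g\rceil$, with $K_4$ chosen in Step 3. By (4), $n\le p^{3/2}$ and $k\ge\sqrt p\ge K_0^2r^7$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by increasing $K_0$ after the other constants are fixed. In particular $\sigma$, $k/\ell$ and $1/p$ are $o(1)$. We use $W_1,W_2,Y$ and $\mathcal G$ from the previous proof.

*Step 1: construction.* Let $n_1W_1$ be the sum of squares and products matrix of the clean cases, and draw $W_2$ independently. Let $V=W_2-I$ if this matrix satisfies its bound in $\mathcal G$, and let $V=0$ otherwise. Put
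$$\psi(y)=\frac{(1-\tau)y}{\tau(1-y)}.$$
If $Y(B)$ has eigenvalues $y_i$, then $W_1^{-1}B$ has eigenvalues $\psi(y_i)$.

Take parameters $|t_1|\le K_5$, $0\le t_2\le2$ and $\tau/4\le t_3\le3\tau/4$. Let $\Delta$ be diagonal with $k$ entries $\psi(\tau+t_3)-1$, $k$ entries $\psi(\tau/2)-1$, and the rest zero. Define
$$B=I+V+A+\Delta,\qquad A=\frac{t_1k}pI-\frac{t_2k}\ell V.$$
Then $I/4\preceq B\preceq8I$. The outliers are the rows of $\sqrt{n_2}\,UB^{1/2}$, where $U$ is an independent uniformly distributed $n_2\times p$ matrix with orthonormal columns. They occupy the random positions $O$. This alternative is block invariant, and its $y_i$ are the eigenvalues of $Y(B)$. Condition (B1) holds with $\kappa=4$ because $\tau B\preceq4I$.

*Step 2: matching three moments.* On $\mathcal G$ we pass from $W_2$ to $B$ in two stages.

First move along $B_s=W_2+sA$ for $0\le s\le1$. By (9), $M-I$ and $Y-\tau I$ are $O(\sigma)$ in norm on this segment, and
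$$\frac d{ds}\mathrm{tr}(Y-\tau I)^j=j\tau\,\mathrm{tr}\big[(Y-\tau I)^{j-1}M^{-1}A(I-Y)\big].$$
Also $p\sigma\|A\|\le Kk$, with $K$ free of $K_5$ once $\sigma$ is small. There are three cases.

- For $j=1$ the derivative is $\tau(1-\tau)\mathrm{tr}A+O(k)$.
- For $j=2$ it is $-2\tau^2(1-\tau)^2(t_2k/\ell)\,\mathrm{tr}[(W_2-W_1)V]+o(1)k$. The trace has expectation $(1+o(1))\ell/\tau$.
- For $j\ge3$ it is at most $Kj(K\sigma)^{j-2}k$ in absolute value.

Next add $\Delta$. The eigenvalues of $Y(B-\Delta)$ are within $K\sigma$ of $\tau$. By Weyl's inequality for $W_1^{-1/2}BW_1^{-1/2}$, the matrix $Y(B)$ has $k$ eigenvalues within $K\sigma$ of $\tau+t_3$, $k$ within $K\sigma$ of $\tau/2$, and the rest within $K\sigma$ of $\tau$. Since $\Delta$ has rank $2k$, the two eigenvalue counting functions differ by at most $2k$. For smooth $\phi$ with $\phi(\tau)=0$, integration by parts gives
$$\mathrm{tr}\,\phi(Y(B))-\mathrm{tr}\,\phi(Y(B-\Delta))=k[\phi(\tau+t_3)+\phi(\tau/2)]+O\Big(k\sigma\sup_{[0,\,0.9]}|\phi'|\Big).\tag{14}$$

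Let $\Phi_j(t_1,t_2,t_3)=k^{-1}\sigma^jE_1\xi_j$. These functions are continuous, and the complement of $\mathcal G$ contributes negligibly to them. The two stages give
$$\begin{aligned}\Phi_1&=\tau(1-\tau)t_1+O(1),\\ \Phi_2&=t_3^2+\tau^2/4-2\tau(1-\tau)^2t_2+o(1),\\ \Phi_3&=t_3^3-\tau^3/8+o(1),\end{aligned}$$
where the $O(1)$ bound is free of $K_5$. For large $K_5$, each $\Phi_j$ has opposite signs on the two faces of the parameter box where $t_j$ is extreme. By the Poincaré–Miranda theorem, the three functions have a common zero. Fix the parameters there, so that
$$E_1\xi_1=E_1\xi_2=E_1\xi_3=0.\tag{15}$$

*Step 3: the gap.* The function $\psi$ is a cubic polynomial plus
$$\psi_4(y)=\frac{(y-\tau)^4}{\tau(1-\tau)^3(1-y)}\ge0.$$
Since $B$ is independent of $W_1$ and $EW_1^{-1}=n_1I/(n_1-p-1)$, equation (15) gives
$$\frac{n_1}{n_1-p-1}(E\,\mathrm{tr}B-p)=E\,\mathrm{tr}\,\psi_4(Y(B))-E\,\mathrm{tr}\,\psi_4(Y(W_2)).$$
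On $\mathcal G$, the first stage changes $\mathrm{tr}\,\psi_4$ by $o(1)k$, as is seen by expanding $\psi_4$ in powers of $y-\tau$. By (14), the second stage increases it by at least $ck$. Off $\mathcal G$, the first trace is nonnegative. The second has negligible expectation there, by the Cauchy–Schwarz inequality and the second moments of the Wishart and inverse Wishart laws. Hence $E\,\mathrm{tr}B\ge p+ck$.

The squared length of an outlier has the law of $n_2\zeta^TB\zeta/\|\zeta'\|^2$, where $\zeta'$ is standard normal in $n_2$ dimensions and $\zeta$ holds its first $p$ coordinates. By the Hanson–Wright inequality and chi-square tail bounds, this is $E\,\mathrm{tr}B+O(\sqrt{p\log n})$ with probability at least $1-n^{-2}$. Since $g\ge\sqrt{p\log n}$, a large $K_4$ and a union bound prove i).

*Step 4: the moment bounds.* For $j\le3$, the function $\mathrm{tr}(Y(B)-\tau I)^j$ is $K\sqrt p$-Lipschitz on $\mathcal G$. By (10) and (15),
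$$(E_1|\xi_j|^r)^{1/r}\le K\sigma^{-j}.$$
For $4\le j\le r$, Step 2 shows that on $\mathcal G$ this trace differs by at most $Kjk$ from its value at $Y(W_2)$. Together with (11), this gives
$$(E_1|\xi_j|^r)^{1/r}\le Kjk\sigma^{-j}+K^j\sqrt r.$$
So Theorem 4 applies with $\beta=Kk^{1/4}/\sigma$, which exceeds $r^2$. Finally,
$$r^{5/4}\beta n^{-1/4}\le K(r^5gn/p^2)^{1/4},$$
and ii) follows for large $K_0$. ∎
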